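\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Contraction Proof of Ergodicity and Consistent Change-point Detection
for the Generalized Beta AR($p$) Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Beta AR($p$) model describes a series of proportions driven by
its own past and by exogenous variables. Liu and Andrews showed that the model
is stationary and geometrically ergodic, and deduced that a nonparametric
sequential change-point test has power tending to one. We give a simpler proof
under the same assumptions. A lower bound for the Beta density shows that the
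transition kernel contracts the total variation distance between any two laws
with the same exogenous marginal. Stationarity and geometric ergodicity then
follow from Banach's fixed point theorem and a linear recursion, with no use of
irreducibility, the Feller property, petite sets or drift conditions. The power
theorem needs only the ergodic theorem in addition. We also derive the null
distribution of the test without empirical process theory, including the case
of an unbounded weight function.
\end{abstract}

\section{Introduction}

A cumulative sum (CUSUM) chart \cite{page} signals a change when accumulated
deviations cross a threshold. In the monitoring framework of \cite{csw}, the
deviations are measured against an initial sample that is free of changes.
Detectors built from empirical cumulative distribution functions (CDFs) are
developed in \cite{kv}, and in \cite{hkv} the CDF is evaluated at finitely many
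points. To use such a detector with a given time series model, one has to show
that the model forgets its past.

For Beta models with exogenous regressors, stationarity and ergodicity are
obtained in \cite{gk} under a contraction condition on the model equation. In
\cite{la1}, Liu and Andrews introduce the generalized Beta AR($p$) model, in
which the coefficients are unrestricted, and treat $p=1$. In \cite{la}, they
prove stationarity and geometric ergodicity for every $p$, and conclude that a
CUSUM test based on the empirical CDF has asymptotic power one. Their proof
establishes irreducibility, aperiodicity and the weak Feller property, shows
that the state space is petite and then small, and checks a drift condition.
It uses five results from \cite{mt}. Mixing is then taken from \cite{bradley},
the null limit from the sequential empirical process theorem of \cite{bucher},
and the power from a Glivenko--Cantelli theorem \cite{ar}.

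Another approach conditions on the whole path of the exogenous variables. Under
a Doeblin condition, a stationary solution is constructed in \cite{kifer} from
backward products of random kernels. In \cite{truquet}, the author couples two
chains in the same random environment and bounds their mixing coefficients.
That work is the closest to ours: Notes 2 and 4 in its Section 2 record the
geometric rate under a uniform Doeblin condition and the minorization of Beta
densities that we use. The coupling is extended to drift and small set
conditions in \cite{lt}. Finite-state chains in a Markovian environment are
considered in \cite[Section 6.4]{truquet2}.

In this work, we apply Doeblin's classical splitting (see
\cite[Chapter 16]{mt}) to the joint kernel, but minorize only its Beta factors.
The part that is split off depends on the exogenous variables alone, so it
cancels between two laws with the same exogenous marginal. The resulting
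inequality, Lemma \ref{lem}, can be viewed as an averaged form of the coupling
in \cite{truquet}. It gives existence, uniqueness and the geometric rate
together, with no random kernels or coupled processes to construct. The
ergodicity and power theorems then rest on Banach's fixed point theorem and the
ergodic theorem. For the null limit we add Gordin's martingale decomposition
\cite{gordin}, the martingale central limit theorem, Doob's inequality and
basic properties of Brownian motion.

Section \ref{sec:model} contains the contraction inequality and its
consequences for the model. Section \ref{sec:null} describes the test and its
null distribution. Section \ref{sec:power} treats the power, and uses only the
definitions from Section \ref{sec:null}. The theorems and
Proposition \ref{prop:mix} are numbered like their counterparts in \cite{la}.

\section{The Generalized Beta AR($p$) Model}
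\label{sec:model}

\subsection{Model and Notation}

Let $X_t\in[0,1]$ be the observation and $W_t$ the exogenous variable at time
$t\in\mathbb Z$, and let $\mathcal F_t=\sigma(X_u,W_u:u\le t)$. The model states
that, given $\mathcal F_{t-1}$ and $W_t$,
\begin{equation}
\label{eq:model}
X_t\sim\mathrm{Beta}\big(\tau\mu_t,\tau(1-\mu_t)\big),\qquad
\log\frac{\mu_t}{1-\mu_t}
=\varphi_0+\sum_{i=1}^p\varphi_i\mathcal A(X_{t-i})+\sum_{j=0}^q\phi_jW_{t-j}.
\end{equation}
Here $\tau>0$, the coefficients are arbitrary real numbers, and $\mathcal A$ is
a bounded measurable function.

\begin{assumption}
\label{a1}
The sequence $\{W_t\}$ takes values in $[a,b]$ and is strictly stationary and
geometrically ergodic. For some $k\ge1$, the law of $W_t$ given
$\mathcal F_{t-1}$ has a transition density
$h(\,\cdot\mid W_{t-1},\dots,W_{t-k})$, with $h$ continuous on $[a,b]^{k+1}$.
\end{assumption}

With $l=\max\{k,p,q\}$, put
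\[
\bm V_t=(W_t,\dots,W_{t-l+1}),\qquad
\bm Y_t=(X_t,\dots,X_{t-l+1},\bm V_t)\in\Omega=[0,1]^l\times[a,b]^l .
\]
Both sequences are time-homogeneous Markov chains with respect to
$\{\mathcal F_t\}$. Let $Q$ and $K$ be their respective $l$-step kernels, so
that $K$ is the kernel of the block chain $\{\bm Y_{zl}\}_{z\in\mathbb Z}$. Let
$\nu$ be the law of $\bm V_t$. We write $v$ for the exogenous part of a point
$y\in\Omega$, and $\bar\alpha$ for the exogenous marginal of a measure $\alpha$
on $\Omega$. The total variation norm $\|\cdot\|$ is scaled so that probability
measures have norm one. Markov kernels do not increase it. The letter $C$
denotes a finite constant that may change from line to line.

Geometric ergodicity in Assumption \ref{a1} means that, for some $r\in(0,1)$
and some finite function $M$,
\begin{equation}
\label{eq:W}
\psi_n(v):=\|Q^n(v,\cdot)-\nu\|\le M(v)r^n,\qquad n\ge0 .
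\end{equation}
Windows of length $k$ would give the same notion, since a longer window arises
from its oldest $k$ entries through a fixed kernel. Some authors require
(\ref{eq:W}) for every $v$, and others for $\nu$-almost every $v$. Either
convention may be used, and Theorem \ref{thm:erg} then holds in the same
convention.

\subsection{Stationarity, Ergodicity and Mixing}

\begin{lemma}
\label{lem}
There is an $\eta\in(0,1)$ such that, for all probability measures
$\alpha,\alpha'$ on $\Omega$,
\[
\|\alpha K-\alpha'K\|\le(1-\eta)\|\alpha-\alpha'\|+\eta\|\bar\alpha-\bar\alpha'\|.
\]
\end{lemma}

\begin{proof}
The regressors in (\ref{eq:model}) are bounded, so $\mu_t$ stays in a compact
subinterval of $(0,1)$ and the normalizing constant
$B(\tau\mu_t,\tau(1-\mu_t))$ is bounded above. Also
\[
x^{\tau\mu_t-1}(1-x)^{\tau(1-\mu_t)-1}\ge x^{\tau-1}(1-x)^{\tau-1},\qquad 0<x<1 .
\]
Hence, with $\lambda=\mathrm{Beta}(\tau,\tau)$ and a constant
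$\varepsilon\in(0,1)$,
\begin{equation}
\label{eq:minor}
\mathrm{Beta}\big(\tau\mu_t,\tau(1-\mu_t)\big)\ge\varepsilon\lambda
\quad\text{for all values of the regressors.}
\end{equation}
The density of $K(y,\cdot)$ is a product of $l$ Beta densities and $l$ factors
$h$, and the latter multiply to the density of $Q(v,\cdot)$. So, with
$\eta=\varepsilon^l$, there is a Markov kernel $R$ such that
\[
K(y,\cdot)=(1-\eta)R(y,\cdot)+\eta\,\lambda^{\otimes l}\otimes Q(v,\cdot).
\]
Thus $\alpha K-\alpha'K=(1-\eta)(\alpha-\alpha')R
+\eta\,\lambda^{\otimes l}\otimes\big((\bar\alpha-\bar\alpha')Q\big)$. Taking
norms gives the claim.
\end{proof}

\begin{theorem}
\label{thm:erg}
Under Assumption \ref{a1}, the model (\ref{eq:model}) has a solution, which is
unique in law and strictly stationary. If $\pi$ is the law of $\bm Y_t$, then
for all $y\in\Omega$ and $n\ge0$,
\begin{equation}
\label{eq:rate}
\|K^n(y,\cdot)-\pi\|\le2(1-\eta)^n+\eta\sum_{j=0}^{n-1}(1-\eta)^{n-1-j}\psi_j(v).
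\end{equation}
In particular, $\{\bm Y_{zl}\}$ is geometrically ergodic.
\end{theorem}

Appendix 1 gives the proof. To pass to mixing, let $H$ be an event in
$\sigma(\bm Y_u:u\ge t+n)$. By the Markov property,
\begin{equation}
\label{eq:markov}
|P(H\mid\mathcal F_t)-P(H)|\le\|K^{\lfloor n/l\rfloor}(\bm Y_t,\cdot)-\pi\|
\quad\text{a.s.}
\end{equation}

\begin{proposition}
\label{prop:mix}
There are constants $C$ and $\kappa<1$ such that the right side of
(\ref{eq:markov}) is almost surely at most $C\kappa^n$. Consequently, the strong
mixing coefficients of $\{X_t\}$ decay exponentially.
\end{proposition}

This is proved in Appendix 2. We need it only for the null distribution.

\begin{theorem}
\label{thm:X}
Under Assumption \ref{a1}, the sequences $\{\bm Y_t\}$ and $\{X_t\}$ are strictly
stationary and ergodic.
\end{theorem}

\begin{proof}
Stationarity is part of Theorem \ref{thm:erg}. By that theorem and dominated
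convergence, the right side of (\ref{eq:markov}) tends to zero in mean. So both
sequences are mixing, and therefore ergodic.
\end{proof}

\begin{remark}
The irreducibility step in \cite{la} appeals to positive transition
probabilities, and the Feller step to continuous dependence on past
observations. In the present argument $h$ may vanish and $\mathcal A$ may be
discontinuous. Continuity of $h$ enters only through
Proposition \ref{prop:mix}.
\end{remark}

\section{The Monitoring Procedure and Its Limit under the Null Hypothesis}
\label{sec:null}

\subsection{Closed-end Monitoring}

Fix $N>0$. The first $m$ observations form the initial sample, and monitoring
runs from time $m+1$ to time $\lfloor(N+1)m\rfloor$.

\begin{assumption}
\label{a2}
Neither $\{W_t\}$ nor $\{X_t\}$ undergoes a change up to time $m$.
\end{assumption}

Let $F_0$ be the stationary CDF of $X_t$. Under $H_0$, as in
\cite[Theorem 3.1]{la}, the data follow the model of Section \ref{sec:model}
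throughout, so every $X_t$ has CDF $F_0$. Under $H_a$, they follow it up to a
time $k^*$ in the monitoring period, and the marginal CDF is different
afterwards. The change may originate in either sequence.

\subsection{The Test Statistic}

Fix distinct points $x_1,\dots,x_d\in[0,1]$, and define the $d$-dimensional
vectors
\[
\xi_t=\big(\mathbf 1(X_t\le x_i)-F_0(x_i)\big)_{i\le d},\qquad
S_n=\sum_{t=1}^n\xi_t,\qquad
D_m(s)=\frac{S_{\lfloor ms\rfloor}-sS_m}{\sqrt m}.
\]
For $\gamma\in[0,\frac12)$ and $\delta>0$, the weight function is
$\rho(s)=\max\{(s-1)^{-\gamma}s^{\gamma-1},\delta\}$. It satisfies
\begin{equation}
\label{eq:rho}
\delta\le\rho(s)\le C(s-1)^{-\gamma},\qquad 1<s\le N+1 .
\end{equation}
Given a symmetric positive definite $d\times d$ matrix $\bm A$, the test of
\cite{la} rejects $H_0$ for large values of
\[
T_m=\sup_{1<s\le N+1}\Lambda_m(s),\qquad
\Lambda_m(s)=\rho^2(s)\,D_m(s)^T\bm AD_m(s).
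\]

\begin{remark}
In computations, $sS_m$ is replaced by $(\lfloor ms\rfloor/m)S_m$, so that $F_0$
cancels. Since $|S_m|\le m\sqrt d$ and
$0\le s-\lfloor ms\rfloor/m\le\min\{s-1,1/m\}\le(s-1)^\gamma m^{\gamma-1}$, this
changes $D_m$ and $\sqrt{T_m}$ by at most $Cm^{\gamma-1/2}$. The theorems below
therefore cover both versions.
\end{remark}

\subsection{Limit Theorems under the Null Hypothesis}

Only $d$ values of the CDF are monitored, so a finite-dimensional invariance
principle is enough. We quote the following case of \cite[Theorem 2.1(i)]{whitt}.
Its conditions on the jumps and on the quadratic variation hold by boundedness
and by the ergodic theorem.

\begin{proposition}
\label{prop:fclt}
Let $\{\zeta_t\}$ be a bounded, stationary and ergodic martingale difference
sequence in $\mathbb R^d$. Then $m^{-1/2}\sum_{t=1}^{\lfloor ms\rfloor}\zeta_t$,
$s\ge0$, converges weakly in the Skorokhod space to a centered Brownian motion
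with covariance matrix $E\zeta_1\zeta_1^T$.
\end{proposition}

The series $\Gamma=\sum_{t\in\mathbb Z}E\xi_0\xi_t^T$ converges absolutely by
Proposition \ref{prop:mix}. Let $\mathbb B$ be a centered Brownian motion with
covariance matrix $\Gamma$, and put $D(s)=\mathbb B(s)-s\mathbb B(1)$. Define
$\Lambda$ and $T$ from $D$ as $\Lambda_m$ and $T_m$ are defined from $D_m$.

\begin{theorem}
\label{thm:D}
Under Assumptions \ref{a1}--\ref{a2} and $H_0$, the process $D_m$ converges
weakly to $D$ on $[1,N+1]$. In particular, the coordinatewise supremum of $D_m$
over $(1,N+1]$ converges in distribution to that of $D$. The vector $D(s)$ has
covariance matrix $s(s-1)\Gamma$.
\end{theorem}

Appendix 3 gives the proof.

\begin{theorem}
\label{thm:T}
Under Assumptions \ref{a1}--\ref{a2} and $H_0$, for every real $c$,
\[
\lim_{m\to\infty}P(T_m\le c)=P(T\le c).
\]
\end{theorem}

In \cite{la}, this is presented as an immediate consequence of the preceding
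theorem. Two points need an argument: $\rho$ is unbounded near $s=1$ when
$\gamma>0$, and the limit is asserted at every $c$. Appendix 4 supplies both.

\section{Power of the Test}
\label{sec:power}

\begin{assumption}
\label{a3}
(a) The change point satisfies $k^*/m\to s^*\in[1,N+1)$.\\
(b) The sequence $\{X_{k^*+t}\}_{t\ge1}$ is distributed as a fixed stationary
ergodic sequence with marginal CDF $F'$.\\
(c) The vector $\Delta=\big(F'(x_i)-F_0(x_i)\big)_{i\le d}$ is nonzero.
\end{assumption}

These conditions are contained in Assumption 3 of \cite{la}. There,
$k^*=\lfloor ms^*\rfloor$ with $1<s^*<s_0<N+1$ for an auxiliary time $s_0$, and
$F'$ differs from $F_0$ on an interval containing some $x_i$.

\begin{theorem}
\label{thm:power}
Under Assumptions \ref{a1}--\ref{a3} and $H_a$, for every $c>0$,
\[
\lim_{m\to\infty}P(T_m\ge c)=1 .
\]
\end{theorem}

Appendix 5 gives the proof. As in \cite{la}, it evaluates the detector at a
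single time after the change. We take the end of the monitoring period, and no
uniform convergence of empirical CDFs is needed.

\section*{Appendix}

\subsection*{Appendix 1. Proof of Theorem \ref{thm:erg}}

Let $\mathcal P$ be the set of probability measures $\alpha$ on $\Omega$ with
$\bar\alpha=\nu$. It is nonempty and complete in total variation. Since
$\{W_t\}$ is stationary, the one-step kernel $K_1$ of $\{\bm Y_t\}$ maps
$\mathcal P$ into itself, and so does $K=K_1^l$. By Lemma \ref{lem}, $K$
contracts $\mathcal P$ by the factor $1-\eta$, so it has a unique fixed point
$\pi\in\mathcal P$. As $\pi K_1$ is also a fixed point, $\pi K_1=\pi$. The
two-sided stationary chain with kernel $K_1$ and marginal $\pi$ is a solution of
the model.

For any solution, the law of $\bm Y_t$ is $\alpha K^n$, where
$\alpha\in\mathcal P$ is the law of $\bm Y_{t-nl}$. It is therefore within
$2(1-\eta)^n$ of $\pi$ for every $n$, and so equals $\pi$. Thus every solution
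is distributed as the stationary chain.

Finally, $K^n(y,\cdot)$ has exogenous marginal $Q^n(v,\cdot)$, so
Lemma \ref{lem} gives
\[
\|K^{n+1}(y,\cdot)-\pi\|\le(1-\eta)\|K^n(y,\cdot)-\pi\|+\eta\,\psi_n(v).
\]
Iterating yields (\ref{eq:rate}). By (\ref{eq:W}), the right side of
(\ref{eq:rate}) is at most $(2+nM(v))\max\{r,1-\eta\}^{n-1}$, which decays
geometrically. \qed

\subsection*{Appendix 2. Proof of Proposition \ref{prop:mix}}

Let $\mathcal V$ be the support of $\nu$, a compact set that contains $\bm V_t$
almost surely. By (\ref{eq:rate}), it suffices to show that
$\sup_{\mathcal V}\psi_n$ decays exponentially.

Since $h$ is uniformly continuous, $v\mapsto Q(v,\cdot)$ is continuous in total
variation. The identity $Q(v,\mathcal V)=1$ holds $\nu$-almost everywhere, hence
on a dense subset of $\mathcal V$, hence on all of $\mathcal V$. Moreover,
\[
|\psi_n(v)-\psi_n(v')|\le\|Q(v,\cdot)-Q(v',\cdot)\|,\qquad n\ge1,
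\]
so the functions $\psi_n$, $n\ge1$, are equicontinuous. They tend to zero on a
dense subset of $\mathcal V$, and therefore uniformly on $\mathcal V$. Choose
$n_0$ with $\sup_{\mathcal V}\psi_{n_0}\le\frac12$. For $v\in\mathcal V$, the
signed measure $\chi=Q^n(v,\cdot)-\nu$ is carried by $\mathcal V$ and has total
mass zero. Hence
\[
\psi_{n+n_0}(v)=\Big\|\int\chi(\mathrm dv')\big(Q^{n_0}(v',\cdot)-\nu\big)\Big\|
\le\tfrac12\psi_n(v),
\]
and $\sup_{\mathcal V}\psi_n\le2^{1-\lfloor n/n_0\rfloor}$. \qed

\subsection*{Appendix 3. Proof of Theorem \ref{thm:D}}

Following \cite{gordin}, put
\[
G_t=\sum_{j\ge1}E(\xi_{t+j}\mid\mathcal F_t),\qquad \zeta_t=\xi_t+G_t-G_{t-1}.
\]
By Proposition \ref{prop:mix} and the Markov property, $G_t$ is a fixed bounded
function of $\bm Y_t$. Also $E(\xi_t+G_t\mid\mathcal F_{t-1})=G_{t-1}$. So
$\{\zeta_t\}$ is a bounded martingale difference sequence, stationary and
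ergodic by Theorem \ref{thm:X}, and
\begin{equation}
\label{eq:mart}
\Big|S_n-\sum_{t=1}^n\zeta_t\Big|=|G_0-G_n|\le C\quad\text{a.s.}
\end{equation}
It follows that $E\zeta_1\zeta_1^T=\lim_nn^{-1}ES_nS_n^T=\Gamma$. By
Proposition \ref{prop:fclt} and (\ref{eq:mart}),
$S_{\lfloor m\cdot\rfloor}/\sqrt m$ converges weakly to $\mathbb B$. The limit
has continuous paths, so the continuous mapping theorem gives the convergence of
$D_m$ and of its supremum. The two terms of
$D(s)=\big(\mathbb B(s)-\mathbb B(1)\big)-(s-1)\mathbb B(1)$ are independent, so
its covariance matrix is $(s-1)\Gamma+(s-1)^2\Gamma=s(s-1)\Gamma$. \qed

\subsection*{Appendix 4. Proof of Theorem \ref{thm:T}}

\emph{Convergence in distribution.} We use the standard dyadic argument for
inequalities of H\'ajek--R\'enyi type. Doob's inequality and (\ref{eq:mart})
give $E\max_{j\le n}|S_j|^2\le Cn$ for all $n\ge0$. Write
$\sqrt m\,D_m(s)=(S_{\lfloor ms\rfloor}-S_m)-(s-1)S_m$. By stationarity,
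\[
E\sup_{1<s\le1+u}|D_m(s)|^2\le Cu,\qquad 0<u\le\min\{1,N\},
\]
with $C$ independent of $m$ and $u$. Apply this bound and (\ref{eq:rho}) on each
range $2^{-j-1}u<s-1\le2^{-j}u$ to get
\begin{equation}
\label{eq:edge}
E\sup_{1<s\le1+u}\Lambda_m(s)\le C\sum_{j\ge0}(2^{-j}u)^{1-2\gamma}\le Cu^{1-2\gamma}.
\end{equation}
Doob's inequality for $\mathbb B$ gives the same bound for $\Lambda$.
Restricting the suprema to $[1+u,N+1]$ thus changes $T_m$ and $T$ by at most
$Cu^{1-2\gamma}$ in mean. On that interval $\rho$ is bounded, so the restricted
suprema converge in distribution by Theorem \ref{thm:D}. Letting $u\downarrow0$
shows that $T_m$ converges in distribution to $T$.

\medskip
\emph{Absence of atoms.} Coordinates with $x_i\in\{0,1\}$ vanish almost surely,
so we delete them, together with the corresponding rows and columns of $\bm A$.
If none remain, then $T_m=T=0$ and we are done. Otherwise it suffices to show
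that $T$ has no atoms.

First, $\Gamma$ is nonsingular. Suppose that $z^T\Gamma z=0$ with $z\ne0$. Then
$z^T\zeta_t=0$ almost surely, so $|z^TS_n|\le C$ by (\ref{eq:mart}). But
$z^T\xi_t$ is a nonconstant step function of $X_t$, so it equals a nonzero
constant when $X_t$ lies in some open interval $I\subset(0,1)$. By
(\ref{eq:minor}), $P(X_1,\dots,X_n\in I)\ge(\varepsilon\lambda(I))^n>0$, which is
a contradiction for large $n$. Hence $\Lambda(N+1)$ has no atoms, and $T>0$
almost surely.

Now fix $c>0$. The process $\Lambda$ is continuous, and $\Lambda(1+)=0$ by
(\ref{eq:edge}) for $\Lambda$. Let $\sigma>1$ be the first time it reaches $c$,
with $\sigma=\infty$ if there is none. On $\{\sigma<N+1\}$, put
$z=\bm AD(\sigma)\ne0$. The quadratic form is convex and $\rho$ is Lipschitz near
$\sigma$, so as $u\downarrow0$,
\[
\Lambda(\sigma+u)\ge c+2\rho^2(\sigma+u)\,
z^T\big(\mathbb B(\sigma+u)-\mathbb B(\sigma)\big)-O(u).
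\]
Given the past at time $\sigma$, the process
$z^T(\mathbb B(\sigma+u)-\mathbb B(\sigma))$ is a nondegenerate Brownian motion,
by the strong Markov property. Its ratio to $u$ therefore has upper limit
$+\infty$ as $u\downarrow0$. So $T>c$ almost surely on $\{\sigma<N+1\}$, and
$P(T=c)\le P(\Lambda(N+1)=c)=0$. \qed

\subsection*{Appendix 5. Proof of Theorem \ref{thm:power}}

With $n=\lfloor(N+1)m\rfloor$,
\[
\frac{D_m(N+1)}{\sqrt m}=\frac{S_n-S_{k^*}}m+\frac{S_{k^*}-(N+1)S_m}m .
\]
Apply the ergodic theorem on each side of the change point. By
Assumption \ref{a3}, the first term tends in probability to
$(N+1-s^*)\Delta\ne0$. By Theorem \ref{thm:X}, the second tends in probability
to zero. Since $\bm A$ is positive definite,
$T_m\ge\delta^2D_m(N+1)^T\bm AD_m(N+1)\to\infty$ in probability. \qed

\end{document}
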